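\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{What a single realization of a Brown--Resnick random field reveals about its storms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brown--Resnick random field is the pointwise maximum of infinitely many latent storms. We determine what one realization, observed throughout a fixed window, reveals about which sites are hit by the same storm. The field is generated by isotropic fractional Brownian fields in dimension $d\geq2$, with any smoothness parameter $\alpha\in(0,2)$. We first show that the interface between the storms is a function of the observed field. It is the support of a local time measure, for which we give an explicit consistent estimator, and its Hausdorff dimension is $d-\alpha/2$, as Chenavier and Robert conjectured for $d=2$. Our main result identifies the ambiguity that remains. Given the whole realization, a grouping of finitely many sites into storms has positive probability if and only if it is a proper colouring of the map drawn by the interface. Consequently, neither the concurrence of two extremes nor the number of storms can be estimated consistently. A planar realization can certify that four distinct storms hit a finite set of sites, but never five. In higher dimension there is no such bound.
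\end{abstract}

\textit{AMS (2020):} 60G70, 62M30, 62G32, 60G60, 60D05.

\section{Introduction}

Max-stable random fields describe spatial extremes as the upper envelope of a Poisson family of functions, usually called storms. Only the envelope is recorded. The partition of the sites according to the storm responsible for them, called the hitting partition, is the main latent variable of the theory. The likelihood is a sum over its possible values, and conditional simulation begins by sampling it.

In this paper, we ask how much of this partition is revealed when a single realization is observed ever more densely in a fixed window. For fractional Brown--Resnick fields, the answer has two parts. The data determine the set where the dominant storm changes. This set cuts the window into regions, which we call patches. Each patch belongs to one storm, and patches that touch belong to different storms. No other statement about the hitting partition of a finite set of sites can be made with certainty: every partition obeying these two rules keeps a positive conditional probability.

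We first review earlier work on hitting partitions, on fixed-domain asymptotics and on level sets.

\subsection{The hitting partition given finitely many observations}

Stephenson and Tawn \cite{ST} showed that the likelihood simplifies greatly when the partition is known. When it is unknown, it can be treated as missing data \cite{DEO}. Its conditional law given finitely many values of the field was obtained by Wang and Stoev \cite{WS} for max-linear models and by Dombry and \'Eyi-Minko \cite{DE} in general. For the fields considered here, this law charges every partition \cite{DER}. The formula involves all partitions of the observation sites, and it does not indicate which probabilities vanish as the sites become dense.

The event that several sites share a storm is called extremal concurrence. Its unconditional probability is studied in \cite{DRS}. Dombry and Kabluchko \cite{DK} introduced the tessellation of space by dominant storms and related its large-scale geometry to the ergodic properties of the field.

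\subsection{Fixed-domain asymptotics for Brown--Resnick fields}

Robert \cite{R} found that local times of differences of storms appear in the power variations of one-dimensional Brown--Resnick processes. Our starting point is the work of Chenavier and Robert \cite{CR}, which builds on their study of the maximum of two fields \cite{CR2}. For $d=2$ and $\alpha<1$, they show that squared increment sums and composite likelihood estimators are governed by an aggregated local time $L_Z$. They assert that $L_Z$ cannot be recovered from one realization, because the storms are latent. They also conjecture that the cell boundaries have Hausdorff dimension $2-\alpha/2$. This raises the question of which latent features of the tessellation are really hidden.

\subsection{Level sets of rough Gaussian fields}

Cell boundaries are level sets of nowhere differentiable fields, and their topology is delicate. Kendall \cite{K} showed that the contour of a multiparameter Brownian process through a typical point is reduced to that point. Mountford \cite{M} showed that positive and negative excursions of the Brownian sheet can nevertheless touch. The closest analogue of our question is due to Dalang and Mountford \cite{DM}, who asked whether a zero set determines the signs of the excursions. They proved that it does, up to a global sign, for additive Brownian motion, and obtained a partial result for the sheet.

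\subsection{Contributions of the paper}

Our first contribution is to recover the interface. Theorem \ref{th:est} gives a consistent estimator of the local time measure from any design that becomes dense, for all $\alpha\in(0,2)$. In particular, $L_Z$ can be recovered. For $d=2$, $\alpha<1$ and known parameters, this last fact is already implicit in \cite[Theorem 3]{CR}, whose decomposition into one-storm and crossing terms we follow. Theorem \ref{th:supp} shows that the support of the measure is the entire interface, and proves the dimension conjecture.

Our second and main contribution is Theorem \ref{th:main}, which gives the exact support of the conditional law of the hitting partition given the whole field. To our knowledge, this law has not been described before. The proof shows that separated pieces of a storm can be reassigned to other storms without changing the null sets of the observed field. It also requires a topological result, Proposition \ref{pr:patch}, which identifies the pieces that can be separated. Theorem \ref{th:count} draws the consequences for counting storms.

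Section \ref{s:prel} fixes the notation. Section \ref{s:int} treats the interface and Section \ref{s:part} the hitting partition. Proofs and technical lemmas are in the Supplementary material, Sections \ref{s:proofs} and \ref{s:tech}.

\section{Preliminaries}\label{s:prel}

\subsection{Brown--Resnick random fields}

Fix $d\geq2$, $\sigma>0$ and $\alpha\in(0,2)$, and put $H=\alpha/2$. Let $W$ be a continuous centered Gaussian field on $\R^d$ with stationary increments, $W(0)=0$ and semi-variogram $\gamma(x)=\sigma^2\|x\|^\alpha/2$. Let $U_1>U_2>\cdots$ be the points of a Poisson process with intensity $u^{-2}\mathrm du$, and let $(W_i)$ be independent copies of $W$, independent of $(U_i)$. The storms and the Brown--Resnick field $\eta$ are defined by
\[
Z_i=\log U_i+W_i-\gamma,\qquad X=\log\eta=\bigvee_{i\geq1}Z_i .
\]
The law of the point process $\{Z_i\}$ is translation invariant \cite{KSH}. We may therefore place the unit window away from the origin, and we take $\C=[1,2]^d$. Open sets, closures and boundaries are relative to $\C$. A rational cube is a closed subcube of $\C$ with rational vertices and sides parallel to the axes.

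We write $\eta_\C$ for the restriction of $\eta$ to $\C$. A random object is \emph{observable} if it is almost surely equal to a measurable function of $\eta_\C$.

Since $\E\max_\C e^{W-\gamma}<\infty$, the following holds for all $m\geq0$ and $a\in\R$.
\begin{itemize}
\item[(P)] Given $(U_i,W_i)_{i\leq m}$, the number of $i>m$ with $\max_\C Z_i\geq a$ is Poisson with finite mean.
\end{itemize}

\subsection{Cells, interface and patches}

For a finite nonempty set $I$ of indices, put
\[
F_I=\bigvee_{i\in I}Z_i-\bigvee_{i\notin I}Z_i,\qquad F_j=F_{\{j\}} .
\]
The \emph{cell} of storm $j$ is the compact set $C_j=\{x\in\C:F_j(x)\geq0\}$. By (P), the number $\mathcal N$ of nonempty cells is finite. The \emph{interface} is
\[
\Gamma=\bigcup_{j<k}C_j\cap C_k=\bigcup_{j}\{x\in\C:F_j(x)=0\}.
\]
A \emph{patch} is a connected component of $\C\setminus\Gamma$. Each patch is a component of $\{F_j>0\}$ for a unique $j$. Two distinct patches \emph{touch} if their closures intersect. The patches and their contacts depend on $\Gamma$ alone.

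\subsection{Local time}

Let $D$ be a continuous Gaussian field on $\C$, not necessarily centered, such that
\begin{equation}\label{eq:det}
\det\Cov(D(x),D(y))\geq c\|x-y\|^\alpha
\end{equation}
for some $c>0$. Here $\Cov$ denotes the covariance matrix. Let $p_x$ and $p_{x,y}$ be the densities of $D(x)$ and $(D(x),D(y))$, and let $\varphi_\varepsilon$ be the centered Gaussian density with variance $\varepsilon$.

The bound $p_{x,y}\leq C\|x-y\|^{-H}$ is integrable, so the classical $L^2$ construction of local time applies; see \cite{GH}. There is a finite random measure $L_D$, carried by $\{D=0\}$, such that $\int_\C\phi\,\varphi_\varepsilon(D)\to L_D(\phi)$ in $L^2$ as $\varepsilon\to0$, for every bounded Borel function $\phi$. Moreover,
\begin{equation}\label{eq:mom}
\E L_D(A)=\int_Ap_x(0)\,\mathrm dx,\qquad
\E[L_D(A)L_D(B)]=\int_A\int_Bp_{x,y}(0,0)\,\mathrm dy\,\mathrm dx .
\end{equation}

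By Lemma \ref{le:gauss}, this applies to $Z_k-Z_j$ given $(U_i)$. We call the resulting measure $L_{j,k}$ and set
\[
g_{j,k}=Z_j\wedge Z_k-\bigvee_{i\neq j,k}Z_i,\qquad
\Lambda=\sum_{j<k}L_{j,k}\bigl(\,\cdot\cap\{g_{j,k}>0\}\bigr).
\]
The measure $\Lambda$ is carried by $\Gamma$. Its total mass is the variable $L_Z$ of \cite{CR}.

\section{The interface of the canonical tessellation}\label{s:int}

\subsection{Estimation of the local time measure}

Let $1/h$ be an integer, and divide $\C$ into cubes $Q$ of side $h$. In each cube, choose two deterministic sites $x_Q,y_Q$ with $\|y_Q-x_Q\|\geq h/2$. Put
\[
a_Q=\sigma\|y_Q-x_Q\|^{H},\qquad U_Q^{(\eta)}=\frac1{a_Q}\log\frac{\eta(y_Q)}{\eta(x_Q)} .
\]
Let $H_n$ be the Hermite polynomials, defined by $e^{tu-t^2/2}=\sum_nH_n(u)t^n/n!$. For even $n\geq2$, define
\[
\widehat\Lambda_h=\frac{h^d}{c_n}\sum_Q\frac{H_n(U_Q^{(\eta)})}{a_Q}\,\delta_{x_Q},
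\qquad
c_n=\frac{4n}{\sqrt\pi\,(n^2-1)}\,\frac{(-1)^{n/2}\,n!}{2^n\,(n/2)!}.
\]

\begin{theorem}\label{th:est}
Let $n>\alpha/(2-\alpha)$ be even. For every choice of the sites and every continuous function $\phi$ on $\C$,
\[
\widehat\Lambda_h(\phi)\overset{\PP}{\longrightarrow}\Lambda(\phi)\qquad\text{as }h\to0.
\]
In particular, $\Lambda$ is observable.
\end{theorem}

Since the choice of sites is arbitrary, the theorem extends to random designs independent of $\eta$. For a Poisson design of intensity $N$, one may take any $h\to0$ with $Nh^d/\log N\to\infty$.

The scale need not be known. Suppose that $\alpha<1$ and $n=4$, and replace $\sigma$ by an estimator $\widehat\sigma$. With $\lambda=\sigma/\widehat\sigma$,
\[
H_4(\lambda u)=\lambda^4H_4(u)+6\lambda^2(\lambda^2-1)H_2(u)+3(\lambda^2-1)^2 .
\]
By Theorem \ref{th:est} for $n=2$ and $n=4$, consistency persists if $\widehat\sigma-\sigma=o_\PP(h^{H/2})$. The rate stated in \cite[Theorem 6]{CR} is sufficient.

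\subsection{Recovery and geometry of the interface}

A part of $\Gamma$ could in principle lie outside the support of $\Lambda$ and so escape detection. The next theorem excludes this.

\begin{theorem}\label{th:supp}
Almost surely, $\Gamma=\operatorname{supp}\Lambda$. Hence the interface, the patches and their contacts are observable. Moreover, almost surely, $\partial C_j=\{F_j=0\}$ for every $j$, and
\[
\dim_{\mathrm H}(\partial C_j\cap V)=d-\alpha/2
\]
for every open set $V$ that meets $\partial C_j$.
\end{theorem}

We next relate the observable patches to the latent cells.

\begin{proposition}\label{pr:patch}
The following assertions hold almost surely.
\begin{enumerate}[(i)]
\item For every $\delta>0$, only finitely many patches have diameter larger than $\delta$.
\item The connected components of $C_j$ with more than one point are exactly the closures of the patches contained in $C_j$. Two patches of the same cell never touch.
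\item If $\Gamma\neq\varnothing$, there are infinitely many patches.
\end{enumerate}
\end{proposition}

\section{The hitting partition given the whole field}\label{s:part}

\subsection{Support of the conditional law}

Fix distinct sites $x_1,\dots,x_q$ in $(1,2)^d$. Almost surely none of them lies on $\Gamma$. Their \emph{hitting partition} $\Pi$ puts two sites in the same block when they lie in the same cell. We call a partition $\pi$ of the sites \emph{admissible} if
\begin{enumerate}[(a)]
\item sites in the same patch belong to the same block;
\item sites in touching patches belong to different blocks.
\end{enumerate}
The \emph{contact graph} has the patches containing the sites as vertices, and joins those that touch. Admissible partitions are its proper colourings, up to the names of the colours.

\begin{theorem}\label{th:main}
Almost surely, for every partition $\pi$ of the sites,
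\[
\PP\{\Pi=\pi\mid\eta_\C\}>0\quad\Longleftrightarrow\quad\pi\text{ is admissible.}
\]
\end{theorem}

This describes the infill limit of the conditional law of \cite{DE}.

\begin{corollary}\label{co:infill}
\begin{enumerate}[(i)]
\item Let $S_N\subset\C$ be finite sets with $\max_{x\in\C}\operatorname{dist}(x,S_N)\to0$. Then $\PP\{\Pi=\pi\mid\eta(x),x\in S_N\}$ converges in $L^2$, and its limit is positive exactly when $\pi$ is admissible.
\item Let $\rho$ be the conditional probability, given $\eta_\C$, that $x_1$ and $x_2$ lie in the same cell. Then $\rho=1$ if they lie in the same patch, $\rho=0$ if their patches touch, and $0<\rho<1$ otherwise. Each case has positive probability. In particular, no estimator of the concurrence indicator is consistent.
\end{enumerate}
\end{corollary}

\subsection{Counting storms, and discussion}

Let $\chi$ be the smallest number of blocks among the partitions with $\PP\{\Pi=\pi\mid\eta_\C\}>0$. It is the number of distinct storms that the realization certifies at the sites.

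\begin{theorem}\label{th:count}
\begin{enumerate}[(i)]
\item The event $\{\mathcal N=1\}$ is observable. Almost surely on its complement, $\PP\{\mathcal N\geq k\mid\eta_\C\}>0$ for every $k$.
\item If $d=2$, then $\chi\leq4$ almost surely, and $\PP\{\chi=\min(q,4)\}>0$.
\item If $d\geq3$, then $\PP\{\chi=q\}>0$.
\end{enumerate}
\end{theorem}

We comment on three points.

First, these limitations hold with known parameters and continuous, noiseless observation. They therefore apply to every design and every method. Occurrence dates, as used in \cite{ST}, carry information about the partition that no spatial resolution can replace.

Second, the ambiguity has a simple form. Suppose that one patch surrounds two islands whose closures are disjoint. The data show that neither island belongs to the surrounding storm if it touches that patch. They cannot show whether the two islands come from one storm or from two.

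Third, the picture is different at $\alpha=2$. The functions $Z_i+\gamma$ are then affine, and the cells are convex and can be read off from $\eta_\C$. By Theorem \ref{th:main}, this identifiability fails for every $\alpha<2$.

\section{Conclusion}

One realization of a fractional Brown--Resnick field in dimension $d\geq2$ determines the interface of its tessellation and the local time on it. For a finite set of sites, it excludes exactly those hitting partitions that split a patch or merge two touching patches.

We have determined which conditional probabilities are positive, but not their values. Rates for estimating the interface and the contact graph are also left open. The bound of four storms concerns finite sets of sites, and we do not claim it for the whole window. Finally, our proofs of Theorems \ref{th:est} and \ref{th:supp} use $d\geq2$, and we do not know whether the interface is observable on the line for every $\alpha$.

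\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Proofs}\label{s:proofs}

Positive constants $c$ and $C$ may change from line to line. We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density, and $[f]_\beta$ for the $\beta$-H\"older seminorm on $\C$. For $\beta<H$, the variable $[W]_\beta$ has moments of all orders. Conditionally on everything except $W_j$, the field $F_j$ has the form
\begin{equation}\label{eq:F}
F=W+G,\qquad G\text{ deterministic},\quad [G]_\beta<\infty\text{ for all }\beta<H .
\end{equation}

\subsection{Proof of Theorem \ref{th:est}}

By (P), with probability tending to one as $m\to\infty$, deleting the storms of index larger than $m$ changes neither $\eta_\C$ nor $\Lambda$. We may thus assume that there are only $m\geq3$ storms, and condition on $U_1,\dots,U_m$.

Put $\theta=\min(H,1-H)$. The assumption on $n$ gives $n\theta>H$. The variable
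\[
\zeta_{j,Q}=\{Z_j(y_Q)-Z_j(x_Q)\}/a_Q
\]
is Gaussian, with variance one and mean $O(h^{1-H})$. If $r=\|x_Q-x_{Q'}\|\geq4\sqrt d\,h$, Taylor's formula for $\gamma$ yields
\begin{equation}\label{eq:cov}
\begin{gathered}
|\Cov(\zeta_{j,Q},W_j(x_Q))|+r^{-H}|\Cov(\zeta_{j,Q},W_j(x_{Q'})-W_j(x_Q))|\leq C(h/r)^\theta,\\
|\Cov(\zeta_{j,Q},\zeta_{j,Q'})|\leq C(h/r)^{2-2H}\leq C(h/r)^{2\theta}.
\end{gathered}
\end{equation}
Let $J_Q$ be the index of the dominant storm at $x_Q$, and define $B_Q$ by
\[
H_n(U^{(\eta)}_Q)=H_n(\zeta_{J_Q,Q})+B_Q .
\]

\step{Step 1. The one-storm term is negligible.}
Let $(\zeta,\zeta')$ be Gaussian with means $\mu,\mu'$, variances $1-v,1-v'$ and covariance $w$. Then
\[
\E e^{s\zeta+t\zeta'-(s^2+t^2)/2}=\exp\{s\mu+t\mu'-vs^2/2-v't^2/2+wst\}.
\]
Comparing the coefficients of $s^nt^n$ gives
\[
|\E H_n(\zeta)H_n(\zeta')|\leq C(\mu^2+\mu'^2+|v|+|v'|+|w|)^n .
\]
Apply this to $(\zeta_{j,Q},\zeta_{j,Q'})$, conditionally on the values of all storms at $x_Q$ and $x_{Q'}$. By Lemma \ref{le:gauss}(ii) and \eqref{eq:cov}, the conditional means have $L^{2n}$ norm $O((h/r)^\theta)$, and $v,v',w$ are $O((h/r)^{2\theta})$. Hence, for all $Q,Q'$,
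\[
\bigl|\E\bigl[\I\{J_Q=J_{Q'}=j\}H_n(\zeta_{j,Q})H_n(\zeta_{j,Q'})\bigr]\bigr|\leq C\min(1,h/r)^{2n\theta}.
\]
Choose $t$ with $2H<t<\min(d,2n\theta)$. The second moment of
\[
h^d\sum_Qa_Q^{-1}\phi(x_Q)\I\{J_Q=j\}H_n(\zeta_{j,Q})
\]
is then $O(h^{t-2H})$, which tends to zero.

\step{Step 2. Convergence to local time.}
This is a second moment argument of a standard type; compare \cite{JNP,CR2}. Fix $j<k$, and put $D=Z_k-Z_j$ and $\zeta_Q=(\zeta_{j,Q},\zeta_{k,Q})$. Let $\Psi$ be a Borel function on $\R\times\R^2$ such that $|\Psi(w,z)|\leq C(1+\|z\|)^b/(1+w^2)$ for some $b$. Set
\[
\Psi_Q^{j,k}=\Psi(D(x_Q)/a_Q,\zeta_Q),\qquad
\nu_h=h^d\sum_Q\frac{\Psi_Q^{j,k}}{a_Q}\delta_{x_Q},\qquad
c_\Psi=\int_\R\E\Psi(w,\xi)\,\mathrm dw,
\]
where $\xi=(\xi_1,\xi_2)$ is standard Gaussian. We claim that $\nu_h(\phi)\to c_\Psi L_{j,k}(\phi)$ in $L^2$.

Write $k_h(Q,Q')=\E[\Psi^{j,k}_Q\Psi^{j,k}_{Q'}]/(a_Qa_{Q'})$. Equal or adjacent cubes contribute $O(h^{d-2H})$ to $\E\nu_h(\phi)^2$.

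For other pairs, let $\mathbf m$ and $\Sigma$ be the mean and covariance matrix of $(D(x_Q),D(x_{Q'}))$. Given that this vector equals $\mathbf v$, each coordinate of $(\zeta_Q,\zeta_{Q'})$ has variance at most one and mean bounded by $C+\|\Sigma^{-1/2}(\mathbf v-\mathbf m)\|$. Any conditional moment, multiplied by the density at $\mathbf v$, is therefore at most $C(\det\Sigma)^{-1/2}$. Integrating in $\mathbf v$ and using \eqref{eq:det}, we obtain
\[
|k_h(Q,Q')|\leq C\|x_Q-x_{Q'}\|^{-H}.
\]

Now let $Q$ and $Q'$ shrink to distinct points $x$ and $y$. By \eqref{eq:cov}, the vector $(D(x_Q),D(x_{Q'}),\zeta_Q,\zeta_{Q'})$ converges in law to $(D(x),D(y))$ together with an independent standard Gaussian vector. This limit is nondegenerate. Substituting $D(x_Q)=a_Qw$ and $D(x_{Q'})=a_{Q'}w'$ in the joint density gives $k_h(Q,Q')\to c_\Psi^2p_{x,y}(0,0)$. By dominated convergence and \eqref{eq:mom},
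\[
\E\nu_h(\phi)^2\to c_\Psi^2\,\E L_{j,k}(\phi)^2 .
\]
The same computation gives
\[
\lim_{\varepsilon\to0}\lim_{h\to0}\E\Bigl[\nu_h(\phi)\int_\C\phi\,\varphi_\varepsilon(D)\Bigr]=c_\Psi\,\E L_{j,k}(\phi)^2 ,
\]
and the claim follows.

Applied to $|\Psi|$, the claim shows that the total variations of $\nu_h$ are tight. A random continuous function is, with high probability, uniformly close to one of finitely many deterministic ones. The convergence therefore also holds in probability for random continuous $\phi$.

\step{Step 3. The crossing term.}
Take
\[
\Psi(w,z)=H_n\bigl(\max(z_1,w+z_2)-w_+\bigr)-H_n\bigl(z_1\I\{w\leq0\}+z_2\I\{w>0\}\bigr).
\]
This function vanishes unless $|w|\leq|z_1-z_2|$, so Step 2 applies. If the dominant storms at $x_Q$ and $y_Q$ both belong to $\{j,k\}$, then $B_Q=\Psi_Q^{j,k}$.

Fix $\varepsilon>0$. Let $u,\tilde u:\R\to[0,1]$ be continuous, with $u=0$ on $(-\infty,\varepsilon]$, $u=1$ on $[2\varepsilon,\infty)$, $\tilde u=1$ on $[-2\varepsilon,2\varepsilon]$ and $\tilde u=0$ outside $[-3\varepsilon,3\varepsilon]$. For small $h$, each storm oscillates by at most $\varepsilon/2$ on each cube, and then
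\[
\Bigl|B_Q-\sum_{j<k}u(g_{j,k}(x_Q))\Psi_Q^{j,k}\Bigr|\leq\sum_{j<k}\tilde u(g_{j,k}(x_Q))|\Psi_Q^{j,k}| .
\]
Indeed, at most one pair has $g_{j,k}(x_Q)>\varepsilon$, and for such a pair $B_Q=\Psi_Q^{j,k}$. If there is no such pair and $B_Q\neq0$, the dominant storms at the two sites are distinct. They form a pair with $|g_{j,k}(x_Q)|\leq\varepsilon$.

By Step 2, $h^d\sum_Qa_Q^{-1}\phi(x_Q)B_Q$ thus differs from $c_\Psi\sum_{j<k}L_{j,k}(\phi\,u(g_{j,k}))$ by at most
\[
C\sum_{j<k}L_{j,k}\{|g_{j,k}|\leq3\varepsilon\}+o_\PP(1).
\]
For each $x$ we have $\PP\{g_{j,k}(x)=0\mid Z_j,Z_k\}=0$, so $L_{j,k}\{g_{j,k}=0\}=0$ almost surely. Letting $\varepsilon\to0$ gives the limit $c_\Psi\Lambda(\phi)$.

\step{Step 4. The constant.}
The half-lines $w<0$ and $w>0$ contribute equally, so
\[
c_\Psi=2\,\E\Bigl[\I\{\xi_1<\xi_2\}\int_{\xi_1}^{\xi_2}\{H_n(s)-H_n(\xi_1)\}\,\mathrm ds\Bigr].
\]
If $H_n(s)$ is replaced by $e^{ts-t^2/2}$ and $\tau=t/\sqrt2$, the right-hand side becomes
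\[
2\Bigl\{\frac{2\Phi(\tau)-1}{t}-\sqrt2\,\varphi(\tau)+t\Phi(-\tau)\Bigr\}
=t+\frac2{\sqrt\pi}\sum_{l\geq1}\frac{(-1)^l}{4^l\,l!}\,\frac{4l}{4l^2-1}\,t^{2l}.
\]
The coefficient of $t^n/n!$ is $c_n$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:supp}}

Fix $j$ and condition on everything except $W_j$, so that $F=F_j$ has the form \eqref{eq:F}. The open sets $O_k=\{Z_k>\bigvee_{i\neq j,k}Z_i\}$, $k\neq j$, are now deterministic and cover $\C$ up to a Lebesgue null set. On $O_k$ we have $F=Z_j-Z_k$, and $g_{j,k}>0$ at the zeros of $F$. Therefore
\begin{equation}\label{eq:LF}
L_F=\sum_{k\neq j}L_{j,k}(\,\cdot\cap O_k)\leq\Lambda .
\end{equation}
We show that, for every rational cube $B$,
\begin{equation}\label{eq:pos}
L_F(B)>0\quad\text{almost surely on }\{\textstyle\min_BF<0<\max_BF\}.
\end{equation}

\step{Step 1. Splitting off the small scales.}
Let $\kappa\geq0$ be a nonzero, smooth, radial, positive definite function supported in the unit ball. By scaling, it can be normalized so that
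\[
\gamma(x)=\int_0^\infty t^{\alpha-1}\{\kappa(0)-\kappa(x/t)\}\,\mathrm dt .
\]
For $h<1$, let $V_h$ be a stationary centered Gaussian field with covariance
\[
R_h(x)=\int_0^ht^{\alpha-1}\kappa(x/t)\,\mathrm dt .
\]
In law, $W$ is the sum of $V_h-V_h(0)$ and an independent field. Since $R_h(x)=0$ for $\|x\|\geq h$, the variable $V_h(0)$ is independent of $V_h$ on $\C$. We can thus realize $F$ on $\C$ as $f_h+V_h$, with independent summands.

The increments of $V_h$ have smaller variances than those of $W$. Hence the seminorms $[V_h]_\beta$ and $[f_h]_\beta$ are tight for $\beta<H$, and $V_h\to0$ uniformly in probability.

\step{Step 2. A conditional second moment bound.}
Let $A=\{x\in B:|f_h(x)|\leq h^H\}$. We have $R_h(0)=\kappa(0)h^\alpha/\alpha$, and $R_h(0)-R_h(x)\geq\kappa(0)\|x\|^\alpha/\alpha$ for $\|x\|\leq h$. Given $f_h$, the density of $(F(x),F(y))$ is therefore at most $Ch^{-H}\|x-y\|^{-H}$ when $\|x-y\|\leq h$. At larger distances, the two values are independent. By \eqref{eq:mom},
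\[
\E[L_F(A)\mid f_h]\geq ch^{-H}|A|,\qquad\operatorname{Var}(L_F(A)\mid f_h)\leq Ch^{d-2H}|A| .
\]
Chebyshev's inequality gives $\PP\{L_F(B)=0\mid f_h\}\leq Ch^d/|A|$.

\step{Step 3. The size of $A$.}
Take $\beta=3H/4$. Fix $\delta,M>0$ and two balls of equal radius in $B$. Suppose that $[f_h]_\beta\leq M$, that $f_h>\delta$ on the first ball and that $f_h<-\delta$ on the second.

For small $h$, each segment joining a point of the first ball to its translate in the second meets $A$ in length at least $(h^H/M)^{1/\beta}$. By Fubini's theorem, $|A|\geq ch^{4/3}$. The bound of Step 2 is then $O(h^{d-4/3})$.

Let $h\to0$ and then $M\to\infty$. We find that $L_F(B)>0$ almost surely on the event that $F>2\delta$ on the first ball and $F<-2\delta$ on the second. A countable union gives \eqref{eq:pos}.

\step{Step 4. Conclusion.}
By Lemma \ref{le:atom}(i), $F$ takes both signs on every rational cube containing a zero of $F$. Hence $\partial C_j=\{F=0\}$, and this set is the support of $L_F$ by \eqref{eq:pos}. With \eqref{eq:LF}, this proves $\Gamma=\operatorname{supp}\Lambda$.

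By \eqref{eq:mom}, the energy $\iint\|x-y\|^{-t}L_F(\mathrm dx)L_F(\mathrm dy)$ has finite mean for $t<d-H$. Frostman's criterion gives the lower bound on the dimension, in every open set meeting the support.

For the upper bound, let $\beta<H$. On $\{[F]_\beta\leq M\}$, a cube of side $h$ can meet $\{F=0\}$ only if $|F|\leq CMh^\beta$ at its center. The expected number of such cubes is $O(h^{\beta-d})$, so the dimension is at most $d-\beta$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:patch}}

\textit{(i)} Take a rational $r$ small compared with $\delta$, and a finite set of rational points within distance $r$ of every point of $\C$. Each patch of diameter larger than $\delta$ crosses the shell $A(x;r,3r)$ of Lemma \ref{le:cross} around one of these points. Distinct patches of $C_j$ give distinct crossing components of $\{F_j>0\}$. We conclude by that lemma, since $\mathcal N<\infty$.

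\medskip\noindent
\textit{(ii)} Let $K$ be a component of $C_j$ with more than one point, and let $z\neq z'$ be points of $K$. By Lemma \ref{le:atom}(ii), there are paths in $\{F_j>0\}$ with endpoints arbitrarily close to $z$ and $z'$. By (i), a single patch $P$ contains a sequence of such paths. Then $z\in\overline P$, and so $\overline P\subset K$. Thus $K$ is a union of closures of patches.

If $K$ contains patches $P$ and $P'$, Lemma \ref{le:atom}(ii) joins them within $\{F_j>0\}$, so $P=P'$. Hence $K=\overline P$. Conversely, every patch of $C_j$ lies in such a component. Distinct patches of $C_j$ lie in distinct components and so do not touch.

\medskip\noindent
\textit{(iii)} The argument is in the spirit of \cite{K}. The process
\[
t\mapsto\bigl(e^{tH}W(e^{-t}y)\bigr)_{\|y\|=1}
\]
is stationary and Gaussian, and its covariances tend to zero. It is therefore ergodic. By Lemma \ref{le:gauss}(i), $W>1$ on the unit sphere with positive probability. So there are almost surely arbitrarily small $r$ such that $W>r^H$ on the sphere of radius $r$, and likewise for $-W$.

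Let $D=Z_k-Z_j$, given $(U_i)$. For bounded continuous $\Theta$, the definition of local time gives
\[
\E\int\Theta(x,D)\,L_D(\mathrm dx)=\int_\C p_x(0)\,\E[\Theta(x,D)\mid D(x)=0]\,\mathrm dx ,
\]
and this identity extends to bounded Borel $\Theta$. By Gaussian regression, the field conditioned on $D(x)=0$ can be realized as
\[
y\mapsto D(y)-D(x)+O(\|y-x\|^{\alpha\wedge1}).
\]
Since $\alpha\wedge1>H$, it follows that $L_D$-almost every $x$ is the center of arbitrarily small spheres on which $D>0$, and of others on which $D<0$.

If $\Gamma\neq\varnothing$, then $\Lambda\neq0$ by Theorem \ref{th:supp}. For some pair $j<k$, such a point $x$ then lies in the open set $\{g_{j,k}>0\}$. Small nested spheres of alternating signs around $x$ lie in pairwise distinct patches. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

By Theorem \ref{th:supp}, the event that $\pi$ is admissible is observable. By Proposition \ref{pr:patch}(ii), $\Pi$ is almost surely admissible. Hence the conditional probability vanishes when $\pi$ is not admissible. We prove the converse in three steps.

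\step{Step 1. Relabelling preserves null sets.}
A \emph{chart} is a finite cover $(O_1,\dots,O_r)$ of $\C$ by nonempty open sets, each the trace on $\C$ of a finite union of rational balls. A labelling $\ell:\{1,\dots,r\}\to\{1,2,\dots\}$ is \emph{proper} if
\[
a\neq b,\quad\ell(a)=\ell(b)\quad\Longrightarrow\quad\overline{O_a}\cap\overline{O_b}=\varnothing .
\]
For such a labelling, put
\[
O^{(j)}=\bigcup_{\ell(a)=j}O_a,\qquad E_\ell=\{C_j\subset O^{(j)}\text{ for all }j\geq1\}.
\]
We claim that, for two proper labellings $\ell,\ell'$ of the same chart and every Borel set $\mathcal B\subset C(\C)$,
\begin{equation}\label{eq:relabel}
\PP(E_\ell\cap\{X\in\mathcal B\})=0\quad\Longleftrightarrow\quad\PP(E_{\ell'}\cap\{X\in\mathcal B\})=0 .
\end{equation}

We compare both sides with a measure that does not involve the labelling. On $\prod_aC(\overline{O_a})$, let $\nu$ be the product of the laws of $W|_{\overline{O_a}}$. For an element $f=(f_a)$ of this space, define
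\[
f^*(x)=\max\{f_a(x):x\in O_a\},\qquad
\mathcal F=\{f:f_a<f^*\text{ on }\partial O_a\text{ for all }a\}.
\]
If $f\in\mathcal F$, then also $f^*(x)=\max\{f_a(x):x\in\overline{O_a}\}$. In that case $f^*$ is both lower and upper semicontinuous, hence continuous.

Let $f_\ell=(Z_{\ell(a)}|_{\overline{O_a}})_a$. We always have $f_\ell^*\leq X$, with equality on $E_\ell$. Since $\ell$ is proper, $\partial O_a$ is disjoint from $O^{(\ell(a))}$. Therefore
\begin{equation}\label{eq:El}
E_\ell=\{f_\ell\in\mathcal F\}\cap\{Z_j<f_\ell^*\text{ on }\C\setminus O^{(j)}\text{ for all }j\}.
\end{equation}
To prove \eqref{eq:relabel}, it suffices to show that, for every Borel set $\mathcal A\subset\mathcal F$,
\begin{equation}\label{eq:equiv}
\PP(E_\ell\cap\{f_\ell\in\mathcal A\})>0\quad\Longleftrightarrow\quad\nu(\mathcal A)>0 ,
\end{equation}
and to take $\mathcal A=\{f\in\mathcal F:f^*\in\mathcal B\}$.

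Let $m=\max\ell$. Given $U_1,\dots,U_m$, the storms $Z_1,\dots,Z_m$ are independent copies of $W$ shifted by functions that are smooth near $\C$. By Lemma \ref{le:gauss}(i) and (iii), the law of $f_\ell$ is equivalent to $\nu$. This proves the direct implication in \eqref{eq:equiv}.

Conversely, assume that $\nu(\mathcal A)>0$. By (P), the event
\[
E'=\{f_\ell\in\mathcal A\}\cap\{Z_i<f_\ell^*\text{ on }\C\text{ for all }i>m\}
\]
has positive probability. For $j\leq m$, fix a smooth function $\psi_j\geq0$ whose zero set is exactly $\overline{O^{(j)}}$. On $E'$, the set
\[
\{x\in\C\setminus O^{(j)}:Z_j(x)\geq f_\ell^*(x)\}
\]
is compact. It is disjoint from $\overline{O^{(j)}}$, because $f_\ell\in\mathcal F$. Hence, for every large enough integer $t$,
\[
Z_j-t\psi_j<f_\ell^*\quad\text{on }\C\setminus O^{(j)},\qquad j\leq m .
\]
Subtracting $t\psi_j$ from $Z_j$ leaves $f_\ell$ unchanged. By \eqref{eq:El}, for some deterministic $t$, the shifted storms realize $E_\ell\cap\{f_\ell\in\mathcal A\}$ with positive probability. The shift preserves null sets by Lemma \ref{le:gauss}(i). This proves \eqref{eq:equiv}, and hence \eqref{eq:relabel}.

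\step{Step 2. Every admissible partition is reached by relabelling.}
Call a chart \emph{adapted} if each site lies in exactly one of its sets. A labelling $\ell$ of an adapted chart induces a partition $\pi_\ell$ of the sites, and $\Pi=\pi_\ell$ on $E_\ell$.

Consider a realization for which Proposition \ref{pr:patch} holds and $\pi$ is admissible. We construct an adapted chart and proper labellings $\ell,\ell'$ such that $E_\ell$ occurs and $\pi_{\ell'}=\pi$.

Let $P_1,\dots,P_s$ be the distinct patches containing the sites, with $P_a\subset C_{j_a}$. By Proposition \ref{pr:patch}(ii), $\overline{P_a}$ is a component of the compact set $C_{j_a}$. It therefore has arbitrarily small neighbourhoods in $C_{j_a}$ that are both open and closed in $C_{j_a}$. Choose such neighbourhoods $K_a$, small enough that
\[
\overline{P_a}\cap\overline{P_b}=\varnothing\quad\Longrightarrow\quad K_a\cap K_b=\varnothing .
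\]
This applies in particular when $a\neq b$ and $j_a=j_b$.

Let $K_{s+1},\dots,K_r$ be the nonempty sets among $C_j\setminus\bigcup_{a\leq s,\,j_a=j}K_a$, $j\geq1$. Every nonempty cell is now partitioned into some of the compact sets $K_1,\dots,K_r$, and each site lies in exactly one of them. Enlarge these sets to an adapted chart $(O_a)$ such that disjoint sets $K_a,K_b$ have disjoint $\overline{O_a},\overline{O_b}$.

Let $\ell(a)$ be the index of the cell from which $K_a$ comes. This labelling is proper, and $E_\ell$ occurs.

Next, number the blocks of $\pi$. For $a\leq s$, let $\ell'(a)$ be the number of the block containing the sites of $P_a$, which is well defined by condition (a). Give distinct new labels to the indices $a>s$. By condition (b), $\ell'$ is proper, and $\pi_{\ell'}=\pi$.

\step{Step 3. Conclusion.}
Let $\mathcal B\subset C(\C)$ be the set on which a Borel version of $\PP\{\Pi=\pi\mid X|_\C=\cdot\,\}$ vanishes. Then $\PP\{\Pi=\pi,X\in\mathcal B\}=0$.

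Take any adapted chart and proper labellings $\ell,\ell'$ with $\pi_{\ell'}=\pi$. We have $\PP(E_{\ell'}\cap\{X\in\mathcal B\})=0$, and so $\PP(E_\ell\cap\{X\in\mathcal B\})=0$ by \eqref{eq:relabel}. There are countably many such choices. By Step 2, the corresponding events $E_\ell$ cover the event that $\pi$ is admissible, up to a null set. Therefore
\[
\PP\{\pi\text{ is admissible},\ X\in\mathcal B\}=0 .\qquad\square
\]

\subsection{Proof of Theorem \ref{th:count}}

\subsubsection{The number of cells}

Since $\C$ is connected, $\mathcal N=1$ if and only if $\Gamma=\varnothing$. This event is observable. Otherwise, Proposition \ref{pr:patch}(iii) provides $k$ rational sites in distinct patches, for any $k$. Their partition into singletons is admissible. Theorem \ref{th:main} holds simultaneously for all finite sets of rational sites, and (i) follows.

\subsubsection{The upper bound in the plane}

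By Theorem \ref{th:main}, $\chi$ is the chromatic number of the contact graph. By the four colour theorem \cite{AH}, it suffices to show that this graph is almost surely planar.

Let $\pi^*$ be the partition of the sites by patches. It is observable and admissible, so $\PP\{\Pi=\pi^*\mid\eta_\C\}>0$ almost surely. Planarity is an observable event. It is therefore enough to prove it almost surely on $\{\Pi=\pi^*\}$.

On this event, the patches $P_1,\dots,P_s$ belong to distinct storms $j_1,\dots,j_s$. Choose one site in each patch. If $P_a$ and $P_b$ touch, then $\overline{P_a}\cup\overline{P_b}$ is a connected subset of $\{F_I\geq0\}$, where $I=\{j_a,j_b\}$. By Lemma \ref{le:atom}(ii), the two chosen sites are joined by a polygonal arc in the open set $\{F_I>0\}$. This set contains no other chosen site, and the arcs can be put in general position.

The sets $\{F_I>0\}$ and $\{F_{I'}>0\}$ are disjoint when $I$ and $I'$ are disjoint. We have thus drawn the contact graph so that edges without a common endpoint do not meet. By the Hanani--Tutte theorem \cite{T}, a finite graph with such a drawing is planar.

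\subsubsection{The lower bounds}

Assume that $d\geq3$, or that $d=2$ and $q\leq4$. We show that, with positive probability, the sites lie in $q$ pairwise touching patches. If $d=2$ and $q>4$, one applies this to four of the sites.

\step{Step 1. Creating the contacts.}
For $j<k\leq q$, fix disjoint closed balls $B^0_{jk}\subset(1,2)^d$ that avoid the sites. By Lemma \ref{le:gauss}(iv), the following event $E$ has positive probability: for each pair, only $C_j$ and $C_k$ meet $B^0_{jk}$, we have $F_j>0$ at its center, and $F_k>0$ on its boundary.

On $E$, the patch $P$ of the center has its closure in the interior of $B^0_{jk}$. A totally disconnected compact set cannot separate $\R^d$ when $d\geq2$ \cite[Chapter IV]{HW}. Hence $\partial P$ contains a connected set with more than one point. This set lies in $C_k$. By Proposition \ref{pr:patch}(ii), $P$ touches a patch $P'\subset C_k$ at some point $z_{jk}$.

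Choose a rational point $x$ and a small rational $r$ with $|z_{jk}-x|_\infty<r$, such that the cube $B_{jk}=\{y:|y-x|_\infty\leq3r\}$ lies in $B^0_{jk}$ and contains neither $P$ nor $P'$. Every point of $P$ near $z_{jk}$ lies in a component of $\{F_j>0\}\cap B_{jk}$ that crosses the shell $A(x;r,3r)$. By Lemma \ref{le:cross}, there are finitely many such components.

One of them, $G_{jk}$, therefore has $z_{jk}$ in its closure. It contains a point $y_{jk}\in\partial B_{jk}$. In the same way, $P'$ provides a connected set $G_{kj}\subset\{F_k>0\}\cap B_{jk}$ with $z_{jk}$ in its closure, and a point $y_{kj}\in G_{kj}\cap\partial B_{jk}$. Clearly $y_{kj}\neq y_{jk}$.

\step{Step 2. Joining the contacts to the sites.}
There are disjoint polygonal trees $T_1,\dots,T_q$ in $\C$ such that $T_j$ joins $x_j$ to the points $y_{jk}$, $k\neq j$, and meets the cubes only at these points. For $d\geq3$, this follows by general position. For $d=2$, take a planar drawing of the complete graph on $q\leq4$ vertices in which the edge $\{j,k\}$ passes once through $B_{jk}$, from $y_{jk}$ to $y_{kj}$.

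The compact set $T_j\cap\{F_j\leq0\}$ avoids the cubes and the other trees. Hence there is a smooth $\psi_j\geq0$, vanishing on the cubes and on the other trees, such that $F_j+\psi_j>0$ on $T_j$. It can be taken from a fixed countable family, namely the finite sums of standard bump functions on rational balls.

Add $\psi_j$ to $Z_j$ for every $j\leq q$. The connected set $T_j\cup\bigcup_kG_{jk}$ then lies in a single patch of storm $j$, and these $q$ patches touch pairwise. Some deterministic choice of $(\psi_j)$ achieves this with positive probability. We conclude by Lemma \ref{le:gauss}(i). \hfill$\square$

\subsection{Proof of Corollary \ref{co:infill}}

Bounded continuous functions of finitely many values of $\eta_\C$ are dense in $L^2(\sigma(\eta_\C))$. By sample continuity, each is an $L^2$ limit of functions of $(\eta(x))_{x\in S_N}$. Conditional expectations given these values thus converge in $L^2$ to conditional expectations given $\eta_\C$. Assertion (i) follows from Theorem \ref{th:main}.

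The trichotomy in (ii) is Theorem \ref{th:main} with $q=2$. The first case occurs when $\mathcal N=1$. The third occurs when $F_1>0$ at both sites and $F_2>0$ on the boundaries of two disjoint closed balls centered at them. Both events have positive probability by Lemma \ref{le:gauss}(iv). The second case has positive probability by Theorem \ref{th:count}. Finally, any decision based on $\eta_\C$ errs with probability at least $\E\min(\rho,1-\rho)>0$. \hfill$\square$

\section{Technical lemmas}\label{s:tech}

\subsection{Equivalence of Gaussian laws}

\begin{lemma}\label{le:gauss}
Let $K\subset\R^d\setminus\{0\}$ be compact, and let $\mathbb H^s$ be the Sobolev space on $\R^d$ of order $s=(d+\alpha)/2$.
\begin{enumerate}[(i)]
\item The Cameron--Martin space $\mathcal H_K$ of $W|_K$ consists of the restrictions to $K$ of the functions in $\mathbb H^s$, and $\|\psi\|_{\mathcal H_K}\leq C\|\psi\|_{C^d(\R^d)}$. In particular, the law of $W|_K$ has full support in $C(K)$, and its null sets are preserved by adding a function that is smooth near $K$.
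\item For distinct $x,y\in\C$, the correlation of $W(x)$ and $W(y)-W(x)$ is bounded away from $\pm1$. In particular, $W$ satisfies \eqref{eq:det}.
\item If $K$ is the union of disjoint compact sets $K_1,\dots,K_r$, the law of $(W|_{K_a})_a$ is equivalent to the product of its marginals.
\item Let $f_1,\dots,f_m\in C(\C)$ and $\varepsilon>0$. With positive probability, $\max_\C|Z_j-f_j|<\varepsilon$ for $j\leq m$ and $C_j=\varnothing$ for $j>m$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
\textit{(i)} By the harmonizable representation, the Cameron--Martin space of $W$ on $\R^d$ consists of the real functions
\[
x\mapsto\int(e^{\mathrm ix\cdot\omega}-1)g(\omega)\,\mathrm d\omega,\qquad\int|g(\omega)|^2\|\omega\|^{d+\alpha}\,\mathrm d\omega<\infty .
\]
The last integral is proportional to the squared norm. The frequencies $\|\omega\|\leq1$ contribute a smooth function, and the others contribute an element of $\mathbb H^s$ plus a constant.

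Conversely, every element of $\mathbb H^s$ vanishing at the origin has this form. Multiplication by a smooth compactly supported function, equal to one on $K$ and to zero near the origin, is bounded on $\mathbb H^s$. This identifies $\mathcal H_K$, and gives the norm bound since $s\leq d$. The last assertions follow from the support theorem and the Cameron--Martin theorem \cite{B}.

\medskip\noindent
\textit{(ii)} The correlation is continuous off the diagonal, and by full support it never equals $\pm1$. Near the diagonal it is $O(\|x-y\|^{\min(H,1-H)})$.

\medskip\noindent
\textit{(iii)} We use the Feldman--H\'ajek criterion in reproducing kernel form \cite{N,B}. Two centered Gaussian laws are equivalent if their Cameron--Martin spaces are the same set $\mathcal H$ and the difference of their covariance functions lies in the Hilbert tensor product $\mathcal H\otimes\mathcal H$.

Choose smooth functions $u_a$, equal to one on $K_a$, with disjoint compact supports avoiding the origin. Multiplying by them shows that $\mathcal H_K=\bigoplus_a\mathcal H_{K_a}$ as sets. The difference of the two covariances is the restriction to $K\times K$ of
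\[
\sum_{a\neq b}u_a(x)u_b(y)\{\gamma(x)+\gamma(y)-\gamma(x-y)\}.
\]
This function is smooth and compactly supported, so it lies in $\mathbb H^s\otimes\mathbb H^s$. Restriction is a bounded map from $\mathbb H^s$ to $\mathcal H_K$, and the criterion applies.

\medskip\noindent
\textit{(iv)} Combine full support with (P). \hfill$\square$

\subsection{Zero is not a critical level}

\begin{lemma}\label{le:atom}
Almost surely, the following hold for every finite nonempty $I$.
\begin{enumerate}[(i)]
\item On every rational cube, the maximum and the minimum of $F_I$ are nonzero.
\item If a connected subset of $\{x\in\C:F_I(x)\geq0\}$ meets two open sets $V_1$ and $V_2$, then some path in $\{x\in\C:F_I(x)>0\}$ joins $V_1$ to $V_2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $T$ be a real Borel functional such that $T(f+a)=T(f)+a$ for constants $a$. Adding $a$ to $W_i$ for all $i\in I$ adds $a$ to $F_I$ and preserves null sets. If $T(F_I)$ had an atom at zero, it would have an atom at every real number. Hence $T(F_I)\neq0$ almost surely. This gives (i).

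For (ii), we may take $V_1,V_2$ from a countable base. Let $T(f)$ be the supremum, over paths in $\C$ from $V_1$ to $V_2$, of the minimum of $f$ along the path. For every $\varepsilon>0$, the given connected set lies in one component of the open set $\{F_I>-\varepsilon\}$, and this component is path connected. Thus $T(F_I)\geq0$, and so $T(F_I)>0$. \hfill$\square$

\subsection{Finiteness of the number of crossings}

For $x\in\C$ and $0<s<t$, let
\[
A(x;s,t)=\{y\in\C:s\leq|y-x|_\infty\leq t\},\qquad S_t=\{y\in\C:|y-x|_\infty=t\}.
\]
A \emph{crossing} of the shell $A(x;s,t)$ is a path in it from $S_s$ to $S_t$. Controlling topology through numbers of crossings goes back to \cite{AB}. The proof below is in the spirit of the sprinkling argument of \cite{BT}, where small perturbations reduce the number of clusters geometrically.

\begin{lemma}\label{le:cross}
Let $F$ be as in \eqref{eq:F}. For every $x\in\C$ and $r\in(0,1]$, the number of components of $\{F>0\}\cap A(x;r,3r)$ that contain a crossing has finite mean.
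\end{lemma}

\noindent\textbf{Proof.}
Fix $\beta<H$ and $\varepsilon>0$. Let $N(f;x,s,t)$ be the number of components of $\{f>0\}\cap A(x;s,t)$ that contain a crossing along which $f>\varepsilon$. It is measurable in $f$, since countably many polygonal paths suffice to compute it. Put $\mu(x,s,t)=\E N(F;x,s,t)$. Unless indicated, constants do not depend on $\varepsilon$.

\step{Step 1. An a priori bound.}
The set $S_t$ is a union of at most $2d$ convex sets. Suppose that $f$ has $\beta$-H\"older constant at most $M$ on $S_t$. Two points of one convex piece at which $f>\delta$ are joined in $\{f>0\}$ if their distance is at most $(\delta/M)^{1/\beta}$. Hence the number of components of $\{f>0\}\cap A(x;s,t)$ that meet $S_t\cap\{f>\delta\}$ is at most
\begin{equation}\label{eq:thick}
C(1+M/\delta)^{d/\beta}.
\end{equation}
In particular, $\mu$ is bounded by a constant depending on $\varepsilon$.

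\step{Step 2. A halving inequality.}
Let $s<t<t'\leq t+1$ and $b=d^2/\beta$. We claim that
\begin{equation}\label{eq:half}
2\mu(x,s,t')\leq\mu(x,s,t)+C(t'-t)^{-b}.
\end{equation}
We may assume that $S_{t'}\neq\varnothing$. Take a smooth $\psi\geq0$ that vanishes for $|y-x|_\infty\leq t$ and equals one on $S_{t'}$. By Lemma \ref{le:gauss}(i), it can be chosen so that
\[
\delta:=1/\|\psi\|_{\mathcal H_\C}\geq c(t'-t)^d .
\]
On $\C$ we can write $W=W_0+\xi\delta\psi$, where $\xi$ is standard Gaussian and independent of $W_0$. Define $\xi'$ by
\[
\Phi(\xi')=\Phi(\xi)+\tfrac12\pmod1 .
\]
Then $\xi'$ is standard Gaussian and $|\xi'-\xi|\geq\sqrt{2\pi}/2>1$. The field $F'=F+(\xi'-\xi)\delta\psi$ has the same law as $F$.

One of the two fields dominates the other. Call them $f\leq f'$. They both equal $F$ on $A(x;s,t)$, and $f'-f$ is a constant larger than $\delta$ on $S_{t'}$.

Let $\mathcal G$ be the family of components counted by $N(f;x,s,t')$. Let $\mathcal G'$ be the family of those counted by $N(f';x,s,t')$ that do not meet $S_{t'}\cap\{f'>\delta\}$. Each member of $\mathcal G$ lies in a component of $\{f'>0\}\cap A(x;s,t')$ that does meet this set. The members of $\mathcal G$ and $\mathcal G'$ are therefore pairwise disjoint.

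Stop the crossing in each member when it first reaches $S_t$. This shows that the member contains an entire component counted by $N(F;x,s,t)$. Thus $|\mathcal G|+|\mathcal G'|\leq N(F;x,s,t)$. With \eqref{eq:thick}, we obtain
\[
N(F;x,s,t')+N(F';x,s,t')\leq N(F;x,s,t)+C(1+[F]_\beta/\delta)^{d/\beta}.
\]
Taking expectations gives \eqref{eq:half}.

\step{Step 3. Comparison with a smaller scale.}
Put $\bar\mu(r)=\sup_x\mu(x,r,3r)$. Applying \eqref{eq:half} in $k$ equal steps from $2r$ to $3r$ yields
\[
\mu(x,r,3r)\leq2^{-k}\mu(x,r,2r)+C(k/r)^b .
\]
Choose points $z_i\in S_{3r/2}$ such that every point of $S_{3r/2}$ is at sup-distance less than $r/10$ from one of them. Their number can be bounded by a constant $M_d$ depending only on $d$.

Every crossing of $A(x;r,2r)$ contains a crossing of some $A(z_i;r/10,3r/10)$. These small shells lie in $A(x;r,2r)$, so distinct components in the large shell give distinct components in the small ones. Hence $\mu(x,r,2r)\leq M_d\,\bar\mu(r/10)$.

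Fix $k$ such that $M_d2^{-k}10^b\leq1/2$. Then
\[
r^b\bar\mu(r)\leq\tfrac12(r/10)^b\bar\mu(r/10)+Ck^b,\qquad0<r\leq1 .
\]
By Step 1, $\sup_{r\leq1}r^b\bar\mu(r)$ is finite. It is therefore at most $2Ck^b$, a bound that does not depend on $\varepsilon$.

Finally, $F$ has a positive minimum along any crossing in $\{F>0\}$. The lemma follows by monotone convergence as $\varepsilon\downarrow0$. \hfill$\square$

\end{document}
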